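# Predetermined Stepsizes for the Last Iterate of Normalized Gradient Descent: A Threshold at Hölder Exponent 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized gradient descent moves a prescribed distance along the negative gradient. Takezawa and Gorbunov recently proved that, for convex objectives with a $\nu$-Hölder gradient, a linearly decreasing stepsize gives last-iterate error $\mathcal O(T^{-(1+\nu)/2})$. We ask whether another deterministic schedule, fixed in advance, has a better dimension-free guarantee. For $0<\nu<1/2$, none does: every schedule has error $\Omega(T^{-(1+\nu)/2})$ on some objective in dimension $T+1$. For every $\nu_0\in(1/2,1]$, we construct a schedule with error $\mathcal O(T^{-(1+\alpha)(1+\nu)/2})$ for all $\nu\in[\nu_0,1]$, where $\alpha>0$ depends on $\nu_0$. This schedule needs only $\nu_0$, the horizon, and a bound on the initial distance. The endpoint $\nu=1/2$ remains open.

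## 1 Introduction

Normalized gradient descent discards the size of the gradient, so one schedule can serve objectives with very different smoothness. Takezawa and Gorbunov (2026) showed that this advantage extends to the last iterate. Linear decay attains the rate $T^{-(1+\nu)/2}$ for every Hölder exponent $\nu\in[0,1]$, as was previously known for the best and averaged iterates.

Their result leaves open whether the method can do better. For $\nu>0$, the optimal first-order rate is the faster $T^{-(1+3\nu)/2}$ (Nemirovski and Nesterov, 1985), so oracle lower bounds do not settle the question. Moreover, occasional long steps accelerate ordinary gradient descent on smooth objectives (Altschuler and Parrilo, 2025). We show that the answer changes at $\nu=1/2$.

Our contributions are the following (see Table 1).

- **A lower bound for every schedule.** For $0<\nu<1/2$, no predetermined positive stepsizes improve the dimension-free last-iterate rate of linear decay (Theorem 1). The stepsizes may be non-monotone and arbitrarily large.
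- **A faster schedule above the threshold.** For $\nu\ge\nu_0>1/2$, a recursive, horizon-dependent schedule improves that rate polynomially (Theorem 2). It uses neither $\nu$ nor the Hölder constant.

**Table 1.** Last-iterate error for convex, $(\nu,M_\nu)$-Hölder-smooth objectives, in units of $M_\nu R^{1+\nu}$, where $R$ is the initial distance.

| Reference | $\nu$ | Stepsize | Rate |
|---|---|---|---|
| Zamani and Glineur (2025) | $0$ | linear decay | $\mathcal O(T^{-1/2})$ |
| Takezawa and Gorbunov (2026) | $[0,1]$ | linear decay | $\mathcal O(T^{-(1+\nu)/2})$ |
| Theorem 1 **(new)** | $(0,1/2)$ | any predetermined | $\Omega(T^{-(1+\nu)/2})$ |
| Theorem 2 **(new)** | $[\nu_0,1]$, $\nu_0>1/2$ | recursive | $\mathcal O(T^{-(1+\alpha)(1+\nu)/2})$ |

**Notation.** Norms are Euclidean, and $a^+=\max\{a,0\}$.

## 2 Related Work

**Normalized Gradient Descent.** Under Hölder smoothness, Grimmer (2019) bounded the best iterate and Orabona (2023) a weighted average. Zamani and Glineur (2025) analyzed the last iterate for $\nu=0$, where linear decay meets the oracle lower bound. The closest work to ours is Takezawa and Gorbunov (2026).

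**Acceleration by Stepsizes.** For unnormalized gradient descent with a known Lipschitz constant of the gradient, the silver schedule attains $T^{-\log_2(1+\sqrt2)}$ (Altschuler and Parrilo, 2025). Jeong and Hong (2026) proved this optimal among predetermined schedules. Feedback from the run can improve the exponent (Divilkovskiy, 2026) or replace knowledge of smoothness constants (arXiv:2612.49304). These results do not cover prescribed step lengths, for which the objective determines the multiplier of the gradient. From this literature we borrow the idea of composing schedules recursively with long steps (Grimmer et al., 2024; Zhang and Jiang, 2026).

**Lower-Bound Constructions.** Passing a displacement along a chain of selected long steps is due to Ma and Chen (2026) and Jung et al. (2026). Nearly lossless chains underlie the bounds of Ye and Liu (2026) and Jeong and Hong (2026), and the latter build trajectories backward. Lemma 3 is a variant of these constructions. We superpose many chains under a Hölder constraint, and use a fixed point to match the prescribed lengths.

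## 3 Preliminaries

Let $f:\mathbb R^d\to\mathbb R$ have a minimizer $x^\star$ with $\|x_1-x^\star\|\le R$. A *schedule* is a deterministic list $\eta_1,\dots,\eta_{T-1}>0$ chosen before the run. The method is
$$x_{t+1}=x_t-h_tg_t,\qquad g_t=\nabla f(x_t),\qquad h_t=\eta_t/\|g_t\|.$$
If a gradient vanishes, the method stays at that minimizer. Upper bounds are then trivial, so we consider runs with nonzero gradients. For a list of steps, we call $\sum\eta_t^2$ its *energy* and $\sum h_t$ its *mass*.

**Assumption 1.** $f$ is convex and differentiable.

**Assumption 2.** $\|\nabla f(x)-\nabla f(y)\|\le M_\nu\|x-y\|^\nu$ for all $x,y$.

### 3.1 Existing Guarantee for Linear Decay

**Proposition 1** (Takezawa and Gorbunov, 2026, Theorem 2). *Under Assumptions 1 and 2, with $R=\|x_1-x^\star\|$, the schedule $\eta_t=(1-\frac t{T+1})\frac R{\sqrt T}$ gives $f(x_T)-f(x^\star)\le\mathcal O(M_\nu R^{1+\nu}T^{-(1+\nu)/2})$.*

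## 4 Normalized Gradient Descent Below the Threshold

**Theorem 1.** *For each $\nu\in(0,1/2)$ there is $c_\nu>0$ with the following property. For all $M_\nu,R>0$, all $T\ge2$ and every schedule, there are a function $f$ on $\mathbb R^{T+1}$ satisfying Assumptions 1 and 2, a minimizer $x^\star$, and a point $x_1$ with $\|x_1-x^\star\|=R$, such that*
$$f(x_T)-f(x^\star)\ge c_\nu M_\nu R^{1+\nu}T^{-(1+\nu)/2}.$$

The proof is in Appendix B.

**Discussion.** The schedule in Theorem 1 may depend on $\nu$ and $M_\nu$. Linear decay uses neither, yet is optimal up to a factor depending only on $\nu$. The theorem does not cover random schedules or fixed dimension.

### 4.1 Proof Sketch

We first fix the multipliers $h_t$ and regard step $t$ as an interval of length $h_t$ on a time axis. A displacement $b$ can sustain a gradient of norm about $b/S$ for time $S$. A following step of mass $h$ turns it into a displacement $bh/S$. Each step therefore multiplies energy at distance $S<h$ by about $(h/S)^2$, until Hölder smoothness caps the gradient.

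When energy has price $\pi$, the relevant cost of a unit of mass is $\pi^{(1-\nu)/2}$. The window before a long step thus costs
$$\int_0^h(h/S)^{1-\nu}\,dS=h/\nu,$$
while the window and the step together supply mass $2h$. Long steps bring no gain when $1/\nu>2$. Finally, Brouwer's theorem gives multipliers with $h_t\|g_t\|=\eta_t$.

## 5 Normalized Gradient Descent Above the Threshold

**Theorem 2.** *For each $\nu_0\in(1/2,1]$ there are $\alpha,C>0$ with the following property. For all $R>0$ and $T\ge2$ there is a schedule, depending only on $(\nu_0,R,T)$, such that*
$$f(x_T)-f(x^\star)\le CM_\nu R^{1+\nu}T^{-(1+\alpha)(1+\nu)/2}$$
*whenever $\|x_1-x^\star\|\le R$ and Assumptions 1 and 2 hold with $\nu\in[\nu_0,1]$.*

The proof is in Appendix C.

**Discussion.** The method sees only gradient directions and has no momentum. The result concerns exponents: our $\alpha$ is small and $C$ is very large, so we do not propose this schedule for practical use.

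### 5.1 Proof Sketch

A block consists of many smaller blocks followed by one long step. The smaller blocks become increasingly accurate toward the end. Either the gradient at the long step is small, so that the step has large mass, or earlier function values were high, so that earlier steps made extra progress.

In both cases, smaller blocks of total width $2$ yield a block of width almost $3$. The higher accuracy raises their cost from $2$ to $1+(1-3\theta/2)^{-1}$, where $\theta=\frac{1-\nu_0}{1+\nu_0}$. This is below $3$ exactly when $\nu_0>1/2$, and the saving compounds under recursion.

## 6 Conclusion

Among deterministic predetermined schedules, the dimension-free last-iterate rate $T^{-(1+\nu)/2}$ is optimal for $\nu<1/2$ and polynomially improvable for $\nu>1/2$. We have not determined what happens at $\nu=1/2$, or the best exponent above it.

## Appendix A: Useful Lemmas

The first lemma is a known type of extension result (cf. Azagra et al., 2018).

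**Lemma 1.** *Let $\nu\in(0,1]$, $r=1+1/\nu$ and $c>0$. Suppose finitely many triples $(x_i,g_i,F_i)$ satisfy*
$$F_i\ge F_j+\langle g_j,x_i-x_j\rangle+c\|g_i-g_j\|^r\quad\text{for all }i,j.$$
*Then some convex $f$ has $f(x_i)=F_i$, $\nabla f(x_i)=g_i$, and a $\nu$-Hölder gradient with constant depending only on $c$ and $\nu$.*

*Proof.* Let $f$ be the conjugate of $\varphi(g)=\max_j\{\langle g,x_j\rangle-F_j+c\|g-g_j\|^r\}$. At $g_i$, the index $i$ attains the maximum. Hence $x_i\in\partial\varphi(g_i)$ and $f(x_i)=F_i$.

The function $\|\cdot\|^r$ is uniformly convex of degree $r\ge2$, and maxima preserve this property. Thus $\langle x-x',g-g'\rangle\ge c'\|g-g'\|^r$ whenever $g\in\partial f(x)$ and $g'\in\partial f(x')$, with $c'=c'(c,r)>0$. Cauchy–Schwarz gives differentiability and the Hölder bound. ∎

Expanding squared distances and using convexity gives, for all $z$ and $s\le t$,
$$\sum_{i=s}^t\big[2h_i(f(x_i)-f(z))-\eta_i^2\big]\le\|x_s-z\|^2-\|x_{t+1}-z\|^2.\tag{1}$$
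Following Shamir and Zhang (2013), we take iterates as the point $z$. Set $\eta_0=R$ and
$$V_t(v)=\sum_{i=0}^{t-1}\frac{\eta_i^2}{(v+h_{i+1}+\dots+h_{t-1})^2}.$$
For $v>0$, the function $V_t(v)$ is decreasing and $v^2V_t(v)$ is nondecreasing.

**Lemma 2.** *Let $f$ be convex. Replace step $t$ by a step with $h_t=\sigma>0$ and $\eta_t=\sigma\|g_t\|$, ending at $y$. For $s\le t$, put*
$$\tau(s)=\sum_{i=s}^th_i,\qquad B(s)=\sum_{i=s}^t\big[2h_i(f(x_i)-f(y))-\eta_i^2\big].$$
*Then:*

- *(a) $B(s)+B(s)^+\le2\tau(s)(f(x_s)-f(y))$.*
- *(b) $B(s+1)^+/\tau(s+1)^2\le B(s)^+/\tau(s)^2+\eta_s^2/\tau(s+1)^2$ for $s<t$.*
- *(c) $B(s)^+/\tau(s)^2\le V_s(\tau(s))\le V_t(\sigma)$.*

*Proof.* Taking $z=y$ in (1) gives $B(s)^+\le\|x_s-y\|^2$. Taking $z=x_s$ then gives (a). Hence
$$B(s+1)\le B(s)-\tfrac{h_s}{\tau(s)}\big(B(s)+B(s)^+\big)+\eta_s^2\le\big(1-\tfrac{h_s}{\tau(s)}\big)^2B(s)^++\eta_s^2,$$
which is (b). Taking $z=x^\star$ gives $B(1)\le R^2$, and iterating (b) proves (c). ∎

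## Appendix B: Proof of Theorem 1

Fix $\nu\in(0,1/2)$ and $q=2\nu/(1-\nu)$. We choose $\varepsilon<1/20$ small in terms of $\nu$, and then $\varepsilon'<\varepsilon$ small in terms of $\varepsilon$. Until Section B.4, the vector $h\in(0,\infty)^{T-1}$ is arbitrary.

Put $a_t=1+h_1+\dots+h_{t-1}$ and $\mu_T=a_T$. For $0\le s<t<T$, put
$$\mu_t=\min\{a_t,h_t\},\quad\Lambda_t=3\varepsilon\sqrt{\mu_th_t},\quad S_{st}=a_t-a_{s+1},\quad\ell_{st}=S_{st}+\Lambda_t.$$

### B.1 Transferring a Displacement

**Lemma 3.** *There are numbers $\hat h_t\in[(1-2\varepsilon)h_t,h_t]$, continuous in $h_1,\dots,h_t$, with the following property. If $S_{st}\le h_t$, there are $Y\ge0$ and a convex $\Phi:\mathbb R^2\to[0,\infty)$ whose gradient is $(\varepsilon'\mu_t)^{-1}$-Lipschitz and has norm at most $1+\varepsilon$. Gradient descent on $\Phi$ from $(z_{s+1},z'_{s+1})=(\ell_{st},-Y)$, with multipliers $h_{s+1},\dots,h_t$, satisfies:*

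- *(i) $z_i\ge0$ for $i\le t+1$, $z_i'\le0$ for $i\le t$, and $z'_{t+1}=\hat h_t$.*
- *(ii) $\Phi(z,-Y)=0$ for $z\le0$, and $\Phi(z_{t+1},z')=0$ for $z'\ge0$.*
- *(iii) The gradient norms at times $s+1,\dots,t$ are at least $1-\varepsilon$ and are continuous in $h$.*

*Proof.* Set
$$\lambda=\varepsilon'\mu_t,\quad\beta=\varepsilon\sqrt{\mu_t/h_t},\quad c=(\varepsilon,0),\quad k=\big(\beta,\sqrt{1-(\varepsilon-\beta)^2}\big),\quad\hat h_t=(h_t-\lambda)k_2.$$
Let $\mathcal C$ be the cone generated by $c$ and $k$, and let $\mathcal K$ be its intersection with the closed unit disc centered at $c$. Define
$$\phi(p)=\max_{u\in\mathcal K}\{\langle u,p\rangle-\lambda\|u\|^2/2\}\ge0.$$
Its gradient is the projection of $p/\lambda$ onto $\mathcal K$. We have $\phi(p)=0$ if $\langle c,p\rangle\le0$ and $\langle k,p\rangle\le0$. If $p\in\mathcal C$ and $\|p-\lambda c\|\ge\lambda$, the projection onto the disc already lies in $\mathcal C$, so $\nabla\phi(p)=c+\frac{p-\lambda c}{\|p-\lambda c\|}$.

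Starting from $y_t=\lambda(k-c)$, define backward
$$n_i=\frac{y_{i+1}+h_ic}{\|y_{i+1}+h_ic\|},\qquad y_i=y_{i+1}+h_i(c+n_i).$$
Then $y_i$ is a positive multiple of $n_i$, and $\|y_i\|-\|y_{i+1}\|\in[(1-\varepsilon)h_i,(1+\varepsilon)h_i]$. Going backward, the polar angle $\omega_i$ of $y_i$ decreases and stays positive. Hence $c+n_i$ lies on the arc from $k$ to $(1+\varepsilon,0)$, which is contained in $\mathcal C$. The points $p_i=y_i+\lambda c$ therefore form a gradient descent trajectory for $\phi$. It ends with $p_t=\lambda k$ and $p_{t+1}=-(h_t-\lambda)k$.

Write $p_{s+1}=(X,Y)$. Since $S_{st}\le\mu_t$, we have $X\le S_{st}+2\varepsilon\mu_t$ and $\|y_{s+1}\|\le2\mu_t$. Also $\cot\omega_t\ge-1$, and
$$\cot\omega_i-\cot\omega_{i+1}\ge\frac{\varepsilon h_i}{\|y_{i+1}\|}\ge\frac\varepsilon2\log\frac{\|y_i\|}{\|y_{i+1}\|}.$$
So either $\|y_{s+1}\|\le\varepsilon^2\mu_t$, or $\cot\omega_{s+1}\ge\frac\varepsilon2\log(\varepsilon^2/\varepsilon')-1\ge2/\varepsilon^2$ for small $\varepsilon'$. In both cases $Y\le\varepsilon^2\mu_t$.

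The offset $o=\ell_{st}-X$ thus satisfies $o\ge\beta h_t$ and $\beta o\ge Y$. The function $\Phi(z,z')=\phi(z-o,-z')$ has all the stated properties. ∎

### B.2 Routing Energy

Place energy $e_0=1$ at source $0$. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,1-7\varepsilon]$ and to $0$ on $[1-6\varepsilon,\infty)$.

For $t=1,\dots,T-1$, each source $s<t$ offers the fraction $\chi(S_{st}/h_t)$ of its remaining energy. Step $t$ accepts the largest common fraction of these offers for which the accepted amounts $e_{st}$ satisfy
$$A_t:=\sum_{s<t}e_{st}/\ell_{st}^2\le\min\{h_t,1\}^q.$$
It then becomes a source with energy $e_t=\hat h_t^2A_t>0$. Call $t$ *saturated* if the accepted fraction is below one. In that case the constraint is tight.

Let $e_{sT}$ be the energy left at $s$ at the end, and let $E=\sum_se_{sT}$. All these amounts are continuous in $h$.

**Lemma 4.** $a_T\le5\varepsilon^{-1}T^{(1+\nu)/2}E$.

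*Proof.* Put $w_t=(1-3\varepsilon)h_t$. Then $w_t^2\le(1-\varepsilon)\hat h_t^2$, and $\ell_{st}\le w_t$ whenever $e_{st}>0$.

We define prices $\pi_t$ on $[0,a_t]$ backward from $\pi_T\equiv1$. Let $P_t=\pi_{t+1}(a_{t+1})$. If $t$ is unsaturated, set
$$\pi_t(v)=\frac{P_tw_t^2}{(a_t-v+\Lambda_t)^2}\quad\text{on the window }a_t-v\le(1-7\varepsilon)h_t.$$
In all other cases, set $\pi_t(v)=\pi_{t+1}(v)$. By induction, $\pi_t$ is nondecreasing and $\pi_t\ge\pi_{t+1}$.

Just before step $t$, value each unit of energy at source $s$ at $\pi_t(a_{s+1})$. Energy that survives the step keeps its price, because an unsaturated step empties its window. Accepted energy has price at most $P_tw_t^2/\ell_{st}^2$. The total value therefore grows by at least $P_t(\hat h_t^2-w_t^2)A_t\ge\varepsilon P_te_t$. Summing gives
$$\pi_1(1)+\varepsilon\sum_{t=1}^{T-1}P_te_t\le E.\tag{2}$$

Define
$$I_t=\pi_t(0)^{(1+\nu)/2}\int_0^{a_t}\pi_t(v)^{(1-\nu)/2}\,dv.$$
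Then $I_T=a_T$, while (2) gives $I_1\le E$ and $\pi_t(0)\le E$.

*Unsaturated steps.* We claim that $I_{t+1}\le I_t$. Let $z=a_t/h_t$.

If $z\ge1-7\varepsilon$, the integral of $\pi_t^{(1-\nu)/2}$ over the window is at least
$$P_t^{(1-\nu)/2}h_t\,(1-3\varepsilon)^{1-\nu}\,\frac{(1-4\varepsilon)^\nu-(3\varepsilon)^\nu}{\nu}\ge2P_t^{(1-\nu)/2}h_t$$
for small $\varepsilon$, because $\nu<1/2$. The right side bounds the integral of $\pi_{t+1}^{(1-\nu)/2}$ over the window and $[a_t,a_{t+1}]$ together. The claim follows.

If $z<1-7\varepsilon$, then $I_{t+1}\le2P_th_t$ and
$$\frac{I_t}{P_th_t}=\frac{(1-3\varepsilon)^2}{(z+3\varepsilon\sqrt z)^{1+\nu}}\int_0^z(v+3\varepsilon\sqrt z)^{\nu-1}\,dv.$$
For $z\le1/4$, this is at least $(1-3\varepsilon)^2/(\frac12+3\varepsilon)^2$. For $z\in[1/4,1]$, it converges uniformly to $1/(\nu z)\ge1/\nu$ as $\varepsilon\to0$. So it exceeds $2$ for small $\varepsilon$, which proves the claim.

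*Saturated steps.* Here $I_{t+1}-I_t\le\pi_t(0)^{(1+\nu)/2}h_tP_t^{(1-\nu)/2}$. If $h_t\ge1$, this is at most $h_tP_t\le2P_te_t$. If $h_t<1$, then $2e_t\ge h_t^{2/(1-\nu)}$, so it is at most $E^{(1+\nu)/2}(2P_te_t)^{(1-\nu)/2}$.

Summing over $t$, and using (2) and Hölder's inequality,
$$a_T\le E+2E/\varepsilon+(ET)^{(1+\nu)/2}(2E/\varepsilon)^{(1-\nu)/2}\le5\varepsilon^{-1}T^{(1+\nu)/2}E.\qquad∎$$

### B.3 Assembling the Objective

**Lemma 5.** *For every $h$ there is a convex function on $\mathbb R^{T+1}$, whose gradient has $\nu$-Hölder constant at most some $C_\nu$, with the following property. From a point at distance $1$ from a minimizer, gradient descent with multipliers $h$ has final error at least $\frac\varepsilon{40}T^{-(1+\nu)/2}$. The norms $\|g_t\|$ are continuous in $h$, and $A_t/2\le\|g_t\|^2\le2T$ for $t<T$.*

*Proof.* Put $A_T=\min\{1,E/(4a_T^2)\}$. For each path $0=t_0<\dots<t_{m+1}=T$ with all $e_{t_jt_{j+1}}>0$, define
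$$b_0^2=\prod_{j=0}^m\frac{e_{t_jt_{j+1}}}{e_{t_j}},\qquad\gamma_j=\frac{b_{j-1}}{\ell_{t_{j-1}t_j}},\quad b_j=\gamma_j\hat h_{t_j}\quad(1\le j\le m),$$
and $\gamma_{m+1}=b_m\sqrt{A_T/E}$. Since $\sum_te_{st}=e_s$, the numbers $b_0^2$ sum to one. By induction on $s$, the sum of $b_j^2$ over paths with $(t_j,t_{j+1})=(s,t)$ is $e_{st}$. Hence the sum of $\gamma_j^2$ over paths with $t_j=t$ is $A_t$.

Give each path its own coordinates $z_0,\dots,z_m$ and the function
$$\sum_{j=1}^m\gamma_j^2\,\Phi_j\Big(\frac{z_{j-1}}{\gamma_j},\frac{z_j}{\gamma_j}\Big)+\max_{0\le u\le\gamma_{m+1}}\Big\{uz_m-\frac{a_Tu^2}2\Big\},$$
where $\Phi_j,Y_j$ come from Lemma 3 for $(t_{j-1},t_j)$. We say that the $j$-th of these $m+1$ terms has *target* $t_j$. Start at $z_0=b_0$ and $z_j=-\gamma_jY_j$. Let $F\ge0$ be the sum over all paths. Setting each $z_0$ to zero gives a zero $x^\star$ of $F$ at distance $1$ from the start.

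*The trajectory.* A nonnegative smooth function has zero gradient wherever it vanishes. Lemma 3(i)–(ii) therefore shows inductively that, on each path, only term $j$ has nonzero gradient at times $t_{j-1}<i\le t_j$. It also shows that step $t_j$ sets $z_j=b_j$ for $j\le m$.

Since $b_m\ge2a_T\gamma_{m+1}$, we have $z_m\ge a_T\gamma_{m+1}$ after step $t_m$. The last term thus has constant gradient $\gamma_{m+1}$ and final value at least $a_T\gamma_{m+1}^2/2$. By Lemma 4,
$$F(x_T)\ge a_TA_T/2\ge\tfrac\varepsilon{40}T^{-(1+\nu)/2}.$$
Squared gradient norms add over paths. The claims about $\|g_t\|$ follow from Lemma 3, continuity of the $e_{st}$, and $A_t\le1$.

*Hölder smoothness.* Take $x,x'\in\{x_1,\dots,x_T,x^\star\}$. Let $\Delta_t$ be the sum, over terms with target $t$, of the squared distance between their gradients at $x$ and $x'$. Let $\Delta=\sum_t\Delta_t$. Then $\Delta_t\le5A_t\le5\mu_t^q$. Smoothness of each term, and the fact that each coordinate occurs in at most two terms, give
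$$F(x)-F(x')-\langle\nabla F(x'),x-x'\rangle\ge\frac{\varepsilon'}2\sum_t\mu_t\Delta_t,\qquad\|\nabla F(x)-\nabla F(x')\|^2\le2\Delta.$$

If a term with target $t$ has nonzero gradient at $x_i$, then $\mu_t\ge h_i+\dots+h_{t-1}\ge\mu_i+\dots+\mu_{t-1}$. Along these targets, $\mu_t$ therefore at least doubles every two entries. Summing geometric series gives $\sum_{\mu_t\le v}\Delta_t\le Cv^q$ for all $v>0$, with $C$ depending only on $\nu$. Choosing $Cv^q=\Delta/2$ yields
$$\sum_t\mu_t\Delta_t\ge v\Delta/2=c\,\Delta^{1+1/q},$$
with $c>0$ depending only on $\nu$.

Since $2+2/q=1+1/\nu$, Lemma 1 applies to the data at these $T+1$ points. After translating $x^\star$ to zero, all points and gradients lie in a space of dimension at most $T+1$. The interpolant has the same trajectory and the minimizer $x^\star$. ∎

### B.4 Matching the Prescribed Lengths

Rescale so that $R=1$, and put $l=\min\{1,\min_t\eta_t/\sqrt{2T}\}$. Source $t-1$ offers all its energy to step $t$, and $\ell_{t-1,t}^2\le a_th_t$. Hence, for $h_t\ge l$,
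$$2h_t^2\|g_t\|^2\ge h_t^2A_t\ge\min\{l^qh_t^2,\;e_{t-1}h_t/a_t\}.$$
The ratio $e_{t-1}/a_t$ is a positive continuous function of $h_1,\dots,h_{t-1}$. We can therefore choose $U_1,\dots,U_{T-1}>l$ successively so that, on the box $\prod_t[l,U_t]$, the equality $h_t=U_t$ implies $h_t\|g_t\|>\eta_t$.

The continuous map $h\mapsto(\min\{U_t,\eta_t/\|g_t\|\})_t$ sends this box into itself, so it has a fixed point by Brouwer's theorem. At a fixed point, $h_t=U_t$ is impossible. Thus $h_t\|g_t\|=\eta_t$ for all $t$, and the trajectory of Lemma 5 is normalized gradient descent with the given schedule.

Multiplying the objective by a positive constant leaves this trajectory unchanged. Theorem 1 follows with $c_\nu=\varepsilon/(40C_\nu)$. ∎

## Appendix C: Proof of Theorem 2

### C.1 Blocks

Let $\theta=\frac{1-\nu_0}{1+\nu_0}<\frac13$. Let $\mathcal F(L)$ consist of the differentiable convex functions with a minimizer that satisfy
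$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\epsilon^{-\theta}\|y-x\|^2+\epsilon\quad\text{for all }x,y\text{ and }\epsilon\in(0,1].$$
Under Assumption 2, the linearization error is at most $\frac{M_\nu}{1+\nu}\|y-x\|^{1+\nu}$. As in Nesterov (2015), weighted AM–GM then gives $f\in\mathcal F(M_\nu^{2/(1+\nu)})$ for $\nu\ge\nu_0$.

For $f\in\mathcal F(L)$, the quantities of Lemma 2 satisfy
$$(1-L\epsilon^{-\theta}\sigma)\|g_t\|^2-2\epsilon/\sigma\le B(t)/\sigma^2\le V_t(\sigma).\tag{3}$$

For a list of consecutive steps $i$, define
$$H=\sum_ih_i,\qquad F=\min_if(x_i),\qquad Q=\sum_i\big[2h_i(f(x_i)-F)-\eta_i^2\big].$$
Let $K\ge1$ be an absolute constant, fixed below. A list of lengths is a *$(p,w)$-block* for $\mathcal F(L)$ if it has two properties.

- Its energy is at most $pw$, and its total length is at least $\sqrt{pw/3}$.
- In any run on $f\in\mathcal F(L)$, if the list starts at a time $t$ satisfying the *entry condition* $wV_t(w)\le Kp$, then
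$$H\ge w/4,\qquad Q+2pH\ge\tfrac32pw.\tag{4}$$

Fix $\zeta\in(0,1/10]$ such that
$$W:=3-4\zeta>1+(1-3\theta/2)^{-1}.\tag{5}$$

Blocks can be rescaled. Put $r=\sqrt{pw/W}$ and $L'=L(w/W)\min\{p,1\}^{-\theta}$. If $f\in\mathcal F(L)$, then $f(r\,\cdot)/p\in\mathcal F(L')$. This change multiplies masses by $W/w$ and divides $Q$ by $r^2$. Consequently, multiplying a $(1,W)$-block for $\mathcal F(L')$ by $r$ gives a $(p,w)$-block for $\mathcal F(L)$.

The entry condition for $(1,W)$ implies $V_t(v)\le3K/v^2$ for $v\le W$. Apply (3) with $\epsilon=1$ and $\sigma=1/(2L)$. For $L\ge1$, it shows that throughout any subsequent list of energy at most $3$,
$$\|g_i\|\le C_1L,\tag{6}$$
where $C_1$ depends only on $K$.

### C.2 The Schedule

Let $\delta>0$ be small. In Sections C.2 and C.3, constants in $\mathcal O(\cdot)$ may depend on $\nu_0,\zeta,K$, but not on $\delta$ or $L$.

For $L\le1$, let $\mathcal B(L)$ consist of $n_0$ equal steps of total energy $1$, where $\sqrt{n_0}\ge4C_1$.

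For $L>1$, put $\sigma=(\delta^2/L)^{3/2}$ and $u_0=2-\sigma$. Define
$$m_k=\min\{u_k,2-u_k\},\qquad w_k=\delta m_k^{3/2},\qquad u_{k+1}=u_k-w_k,$$
and let $J$ be the first index with $u_J\le\sigma$. Set
$$p(u)=\min\{u,1\}^{3/2}\max\Big\{1,\frac\zeta{2-u}\Big\}^{1/2},\quad p_k=p(u_k),\quad L_k=L\frac{w_k}W\min\{p_k,1\}^{-\theta}.$$
The list $\mathcal B(L)$ consists of the *pieces* $\sqrt{p_kw_k/W}\,\mathcal B(L_k)$ for $k=0,\dots,J-1$, followed by one step of length $1$. The recursion terminates because $L_k\le\delta L$.

On each interval $[u_{k+1},u_k]$, both $u$ and $2-u$ vary by a factor $1+\mathcal O(\delta)$. We may therefore bound the sums below by integrals, up to this factor. In particular, $J=\mathcal O(\delta^{-1}\sigma^{-1/2})$, and the energy of $\mathcal B(L)$ is at most
$$1+\sum_kp_kw_k\le2.4+\zeta+\mathcal O(\delta)\le W.$$

### C.3 The Induction

**Lemma 6.** *For a suitable absolute $K$ and all sufficiently small $\delta$, every $\mathcal B(L)$ is a $(1,W)$-block for $\mathcal F(L)$. If $L>1$ and the entry condition holds, the gradient at its last step has norm $\mathcal O(1)$.*

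*Proof.* The total length is at least $1$. Also, (4) holds whenever $H\ge4$, because $Q\ge-3$. By (6), this settles $L\le1$.

For $L>1$, we use induction on the recursion depth and assume the entry condition. Piece $k$ starts at time $t_k$ and has quantities $H_k,F_k,Q_k$. The last step is at time $t_J$.

**Step 1: entry conditions.** We prove by induction on $k$ that $H_k\ge w_k/4$, and that piece $k$ satisfies (4) if $u_k\le2-2\sigma$.

If $u_k>2-2\sigma$, then $m_kL\le2\delta^3$. By (6),
$$H_k/w_k\ge\zeta^{1/4}/(\sqrt{3\delta}\,C_1Lm_k)\ge1.$$
Otherwise, the masses of the earlier pieces give
$$V_{t_k}(w_k)\le\frac{48K}{(u_0-u_{k+1})^2}+16\sum_{j<k}\frac{p_jw_j}{(u_{j+1}-u_{k+1})^2}.$$
For indices with $u_{j+1}-u_k\le m_k/2$, the numbers $p_j,w_j$ are within absolute factors of $p_k,w_k$. Since $\sum_n n^{-2}<\infty$, these terms total at most $C_0p_k/w_k$ with $C_0$ absolute. For the remaining terms, including the first, there are two cases.

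- If $u_k\ge1$, they total $\mathcal O(m_k^{-2})$, while $p_k/w_k\ge\sqrt\zeta/(\delta m_k^2)$.
- If $u_k<1$, they total $\mathcal O(1+\int_0^2p(u)u^{-2}du)=\mathcal O(1)$, while $p_k/w_k=1/\delta$.

The entry condition of piece $k$ therefore holds with $K=C_0+1$.

**Step 2: the last gradient.** Apply Lemma 2 at time $t_J$ with the chosen $\sigma$. Write $B_k=B(t_k)$, $\tau_k=\tau(t_k)$ and $G=\|g_{t_J}\|$. Step 1 gives $\tau_k\ge u_k/4$, so
$$V_{t_J}(\sigma)\le48K/u_0^2+16\sum_jp_jw_j/u_{j+1}^2=\mathcal O(1).$$
Use Lemma 2(c), and (3) with $\epsilon=\delta\sigma$, for which $L\epsilon^{-\theta}\sigma\le\delta$. We obtain
$$B_k^+=\mathcal O(\tau_k^2),\qquad G=\mathcal O(1),\qquad G^2\le B_J/\sigma^2+\mathcal O(\delta).\tag{7}$$
In particular, $|B_J|=\mathcal O(\sigma^2)$. It remains to prove (4) when $H\le4$.

**Step 3: a sharper mass bound.** First, $Q\le\mathcal O(1)$. To see this, split the sum defining $Q$ at an iterate attaining $F$. The later part is nonpositive by (1). The earlier part is at most $16V_{t_0}(4)$ by Lemma 2(c), applied with that iterate as endpoint. Hence
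$$\sum_kH_k(F_k-F)\le(Q+3)/2=\mathcal O(1).\tag{8}$$

Call piece $k$ *inner* if $\zeta\le u_k\le2-\zeta$. Inner pieces have $H_k\ge\delta\zeta^{3/2}/4$ and $p_kw_k\le\delta$. We claim that every run of consecutive inner pieces satisfies
$$\sum_kp_k\big(\tfrac32w_k-2H_k\big)\le\mathcal O(\delta^{1/3}).\tag{9}$$

Divide the run into groups. A group led by piece $j$ continues until the first $k$ with $F_k<F_j-\delta^{1/3}$, and that piece leads the next group. If there are $n$ groups, (8) gives $\delta^{4/3}(n-1)^2=\mathcal O(1)$, so $n=\mathcal O(\delta^{-2/3})$.

Each leader contributes at most $3\delta/2$ to (9). Now apply (1) from the leader's best iterate to the end of its group, taking that iterate as $z$. The other pieces of the group then satisfy $\sum Q_k\le\delta+2\delta^{1/3}\sum H_k$. By (4), this bounds their contribution, which proves (9).

The weights $1/p_k$ and $1/p_k-1$ are nonnegative, nondecreasing and bounded on inner pieces. Summation by parts therefore lets us insert either weight into (9). Together with (4), this gives, for every such run,
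$$\sum H_k\ge\tfrac34\sum w_k-\mathcal O(\delta^{1/3}),\qquad\sum(Q_k+2H_k)\ge\tfrac32\sum w_k-\mathcal O(\delta^{1/3}).\tag{10}$$
The inner pieces thus have total mass greater than $1$. In particular, $H\ge W/4$.

**Step 4: relating the last gradient to earlier progress.** Let $\kappa$ be the largest $k\le J$ such that $\tau_k\ge1$ or $B_k\le p_{k-1}w_{k-1}$. By Step 3, it exists and $u_\kappa\le2-\zeta$.

Fix $\kappa\le k<J$, and write $\tau=\tau_{k+1}<1$ and $D=F_k-f(y)$. Let $x_i$ be the best iterate of piece $k$. Then
$$B(i)\ge B_{k+1}+2(\tau(i)-\tau)D-p_kw_k.$$
Lemma 2(a) gives both $B(i)\le2\tau(i)D$ and $B(i)\le\tau(i)D$. Since $B_{k+1}>p_kw_k$, the first implies $D>0$. The second then implies $\tau D\ge B_{k+1}-p_kw_k$. Also $B_k=B_{k+1}+Q_k+2H_kD>0$.

We claim that
$$\frac{B_{k+1}}{\tau^2}-\frac{B_k}{\tau_k^2}\le2p_k\Big(\frac1\tau-\frac1{\tau_k}\Big)-\frac{3p_kw_k}{2\tau^2}+\mathcal O\Big(\frac{w_k^2}{u_k^2}\Big).\tag{11}$$
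We use $\tau\ge u_k/5$, $p_k\le u_k$ and $w_k/\tau=\mathcal O(\delta)$.

If $H_k\ge2w_k$, Lemma 2(b) bounds the left side by $p_kw_k/\tau^2$. Since $1/\tau-1/\tau_k\ge5w_k/(4\tau^2)$, (11) follows.

If $H_k<2w_k$, the bound on $D$, together with (4) and (7), gives
$$\frac{\tau_k^2}{\tau^2}B_{k+1}-B_k\le-Q_k+\frac{H_k^2B_{k+1}}{\tau^2}+\frac{2H_kp_kw_k}\tau\le2p_kH_k-\tfrac32p_kw_k+\mathcal O(w_k^2).$$
Divide by $\tau_k^2$. Replacing this denominator by $\tau\tau_k$ or $\tau^2$ in the main terms costs $\mathcal O(p_kw_k^2/\tau^3)$. This proves (11).

Now sum (11) over $\kappa\le k<J$. The errors total $\mathcal O(\delta\int_0^2u^{-1/2}du)=\mathcal O(\delta)$. After summation by parts, the main terms become
$$-\frac{2p_\kappa}{\tau_\kappa}+\frac{2p_J}\sigma+\sum_{k=\kappa}^{J-1}\Big[\frac{2(p_k-p_{k+1})}{\tau_{k+1}}-\frac{3p_kw_k}{2\tau_{k+1}^2}\Big].$$
Here $p_J/\sigma\le\delta$. The brackets are bounded as follows.

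- If $u_k\le1$, then $p_k-p_{k+1}\le\frac32u_k^{1/2}w_k$. Maximizing over $\tau_{k+1}$ bounds the bracket by $\frac32w_ku_k^{-1/2}$.
- If $u_{k+1}\ge1$, the bracket is at most $-\frac32w_k$, because $\tau_{k+1}<1$.
- At most one index remains, and it contributes $\mathcal O(\delta)$.

Either stopping condition gives $B_\kappa/\tau_\kappa^2\le B_\kappa+\mathcal O(\delta)$. With $v=\min\{u_\kappa,1\}$, (7) therefore yields
$$G^2\le B_\kappa-\frac{2v^{3/2}}{\tau_\kappa}+3v^{1/2}-\tfrac32(u_\kappa-v)+\mathcal O(\delta).\tag{12}$$

**Step 5: total progress.** We split $Q+2H=\sum_i[2h_i(f(x_i)-F+1)-\eta_i^2]$ into three parts.

- Pieces before $\kappa$ contribute at least $\frac32(2-u_\kappa)-5\zeta-\mathcal O(\delta^{1/3})$. This uses (10) for inner pieces and nonnegativity from (4) for $u_k<\zeta$. Pieces with $u_k>2-\zeta$ lose at most their energy, $2\zeta+\mathcal O(\delta)$.
- The other pieces contribute $B_\kappa-B_J+2(\tau_\kappa-\sigma)(1+f(y)-F)$. Since $f(y)\ge F-\sigma G^2$, this is at least $B_\kappa+2\tau_\kappa-\mathcal O(\delta)$.
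- The last step contributes at least $2/G-1\ge2-G^2$.

Add these bounds, and use (12) and $2\tau_\kappa+2v^{3/2}/\tau_\kappa\ge4v^{3/4}$. With $z=v^{1/4}\in[0,1]$,
$$\begin{aligned}Q+2H&\ge5-3z^2+4z^3-\tfrac32z^4-5\zeta-\mathcal O(\delta^{1/3})\\&=\tfrac92+\tfrac12(1-z)^3(1+3z)-5\zeta-\mathcal O(\delta^{1/3}).\end{aligned}$$
For small $\delta$, this is at least $\frac92-6\zeta=\frac32W$. ∎

### C.4 Counting Steps

For $\rho<1$ close to $1$,
$$\sum_k(L_k/L)^\rho\le\frac{1+\mathcal O(\delta)}{W^\rho}\int_0^2\big(\delta\min\{u,2-u\}^{3/2}\big)^{\rho-1}\min\{u,1\}^{-3\theta/2}\,du.$$
As $\rho\uparrow1$, the integral tends to $1+(1-3\theta/2)^{-1}$. By (5), we can fix $\delta$, and then $\rho\in(3/4,1)$, so that the sum is at most some $\vartheta<1$ for all $L>1$. All constants now depend only on $\nu_0$.

Let $N(L)$ be the number of steps in $\mathcal B(L)$. We show by induction that $N(L)\le n_0+C_2L^\rho$. This is clear for $L\le1$. For $L>1$, we have $J=\mathcal O(L^{3/4})$, so for large $C_2$,
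$$N(L)\le1+Jn_0+C_2\vartheta L^\rho\le C_2L^\rho.$$

Rescale so that $R=1$. If $T-1\le n_0+C_2$, use equal steps of total energy $1$. Then (1) gives $\|x_T-x^\star\|^2\le2$, so the error is at most $2M_\nu$. This suffices for these boundedly many $T$.

Otherwise, define $L>1$ by $n_0+C_2L^\rho=T-1$. Remove the last step of $\mathcal B(L)$, and prepend equal steps of total energy $1$ to obtain exactly $T-1$ steps. This schedule depends only on $\nu_0$ and $T$.

Multiplying $f$ by $L^{(1+\nu)/2}/M_\nu$ puts it in $\mathcal F(L)$ and does not change the iterates. After the prefix, $WV(W)\le2/W\le K$, so Lemma 6 applies. For the original objective, it gives $\|g_T\|=\mathcal O(M_\nu L^{-(1+\nu)/2})$. Finally, (1) gives $\|x_T-x^\star\|^2\le5$. By convexity,
$$f(x_T)-f(x^\star)\le\sqrt5\,\|g_T\|=\mathcal O\big(M_\nu T^{-(1+\nu)/(2\rho)}\big).$$
This proves Theorem 2 with $\alpha=1/\rho-1$. ∎
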